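# Optimal Complexity of Variational Inequalities with Boundedly Lipschitzian and Strongly Monotone Operators of Arbitrary Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be an infinite-dimensional real Hilbert space. Suppose that $F:H\to H$ is $\eta$-strongly monotone and has Lipschitz constant at most $\eta L(r)$ on the ball of radius $r$ about the solution of $\mathrm{VI}(C,F)$, where $L\ge2$ is any given nondecreasing function. We determine, up to absolute constant factors, how many evaluations of $F$ are needed to reduce the distance to the solution from $R$ to $\varepsilon\le R/2$. The parameters are known to the method, and operations with $C$ are not counted. For gradient operators we obtain a second formula, whose lower bound has $\theta R$ in place of $R$ for any fixed $\theta\in(1/2,1)$. It shows that Nesterov's acceleration is lost if the Lipschitz bound is available only on a ball of radius $\theta R$ about the solution. The lower bounds hold for randomized methods.

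## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $F:H\to H$ an operator. The variational inequality $\mathrm{VI}(C,F)$, which goes back to Stampacchia [1], asks for a point $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$

Yamada's hybrid steepest-descent method [2] solves it when $F$ is Lipschitzian and strongly monotone and $C$ is the fixed point set of a nonexpansive mapping. He and Xu [3] showed that a Lipschitz condition on each bounded set is enough, both for unique solvability and for convergence. He and Liang [4] carried this over to common fixed points of strict pseudo-contractions. Their step parameter lies below $\eta/\widehat L^2$, where $\widehat L$ is the Lipschitz constant of $F$ on the ball of radius $2\|Fx_0\|/\eta$ about a feasible point $x_0$.

Later methods choose the step adaptively [5, 6] or come with complexity bounds [7, 8]. Their analyses still use a Lipschitz constant on a region containing the iterates. For a rapidly growing operator this constant is enormous, and one would like to know how much of it must be paid. Our purpose is to answer this question for every rate of growth. We use the following definitions, in which $S(u,r)$ is the closed ball with center $u$ and radius $r$.

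(1) $F$ is *$\eta$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$, where $\eta>0$. It is *boundedly Lipschitzian* if it is Lipschitzian on each bounded set.

(2) A *growth function* is a nondecreasing function $L:(0,\infty)\to[2,\infty]$ that is not identically infinite.

(3) Given $C,x_0,\eta,L,R$, the class $\mathcal F_1$ consists of the boundedly Lipschitzian, $\eta$-strongly monotone operators whose solution $x^*$ satisfies $\|x_0-x^*\|\le R$ and, for every $r$ with $L(r)<\infty$,

$$\|Fx-Fy\|\le\eta L(r)\|x-y\|,\qquad\forall x,y\in S(x^*,r).\tag{1.2}$$

The class $\mathcal F_2$ consists of the gradients $F=\nabla f$ in $\mathcal F_1$.

(4) A *method* knows $C,x_0,\eta,L,R,\varepsilon$. It evaluates $F$, and also $f$ in the case of $\mathcal F_2$, at points of $H$ chosen measurably from the earlier answers and a random seed. It then returns a point. Let $\mathcal N_i(R,\varepsilon)$ be the least $n$ such that, for each $C$ and $x_0$, some method with at most $n$ evaluations returns a point of $S(x^*,\varepsilon)$ with probability at least $1/2$ for every $F\in\mathcal F_i$.

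Every boundedly Lipschitzian, strongly monotone operator satisfies (1.2) for some finite $L$. Put

$$N_1(\rho)=\inf_{0<r\le\rho}\Big(\frac\rho rL(r)+\frac{\rho^2}{r^2}\Big),\qquad N_2(\rho)=\min\Big\{\sqrt{L(\rho)},\ \inf_{0<r\le\rho}\Big(L(r)+\frac{\rho^2}{r^2}\Big)\Big\},$$

$$\Sigma_i(R,\varepsilon)=\sum_{j\ge0:\ 2^{-j}R>\varepsilon}N_i(2^{-j}R).$$

**Theorem 1.1.** *Let $H$ be infinite-dimensional, let $L$ be a growth function, and let $0<\varepsilon\le R/2$. There are absolute constants $a,A>0$, and for each $\theta\in(1/2,1)$ a constant $a_\theta>0$ depending only on $\theta$, such that*

$$a\,\Sigma_1(R,\varepsilon)\le\mathcal N_1(R,\varepsilon)\le A\,\Sigma_1(R,\varepsilon),\tag{1.3}$$

$$a_\theta\,\Sigma_2(\theta R,\varepsilon)\le\mathcal N_2(R,\varepsilon)\le A\,\Sigma_2(R,\varepsilon).\tag{1.4}$$

*The upper bounds are attained by deterministic methods. The lower bounds hold already for $C=H$.*

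The two sums in (1.4) satisfy $\Sigma_2(R,\varepsilon)\le N_2(R)+\Sigma_2(\theta R,\varepsilon)$. They are comparable if, for example, $L(2r)\le\mathrm{const}\cdot L(r)$. Since $H$ is the fixed point set of the identity, the lower bounds apply to hybrid methods. The upper bounds use projections onto $C$, whose cost is not counted.

For constant $L$, the theorem gives the known orders $L\log(R/\varepsilon)$ and $\sqrt L\log(R/\varepsilon)$; see [9–11]. Recent work on $(L_0,L_1)$-Lipschitz operators [12, 13] treats a different class, in which the local Lipschitz constant is tied to $\|Fx\|$.

In convex minimization, normalized steps are known to profit from an upper bound on $f$ near its minimizer [10, 14]; see also [15]. The closest lower bounds that we know are [16, 17]. They rule out acceleration when regularity is assumed only between a point and the solution set. In (1.4) the gradient is Lipschitzian on whole balls, and acceleration fails all the same.

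The main work lies in the lower bounds. One operator must respect (1.2) on all balls at once, and it must force the costs of successive scales to add up. We start from the familiar ideas of smoothing a maximum of affine functions [9, 18] and of revealing directions one at a time [19]. The algorithms build on those of Popov [20], Nesterov [10], and Auslender and Teboulle [21].

We also use the following notation:

(i) $P_C$ is the metric projection onto $C$, and $s_+=\max\{s,0\}$;

(ii) $\Delta$ denotes the difference of a quantity at two points under comparison;

(iii) $c_1,c_2,\dots$ are positive absolute constants.

## 2. Preliminaries

Dividing $F$ by $\eta$, we assume from now on that $\eta=1$. Both $N_1$ and $N_2$ are finite. They are nondecreasing, as one sees by keeping $\rho/r$ fixed. Moreover $N_1(2\rho)\le4N_1(\rho)$.

The variational characterization of the projection gives, for $x^+=P_C(x-tg)$ and $z\in C$,

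$$\|x^+-z\|^2\le\|x-z\|^2-\|x^+-x\|^2-2t\langle g,x^+-z\rangle.\tag{2.1}$$

Given $\gamma,\tau>0$ and $x\in C$, let $t$ be the largest number in $[0,\gamma]$ with $\|P_C(x-tg)-x\|\le\tau$, and put $\Pi(x,g)=P_C(x-tg)$. We call this step *clipped* if $t<\gamma$. By continuity, a clipped step has length exactly $\tau$.

In the next lemma and in Section 3 we translate so that $x^*=0$, and write

$$\widetilde F=F-F0,\qquad\delta(x)=\langle\widetilde Fx,x\rangle\ge\|x\|^2.$$

By (1.1), $\langle Fy,z\rangle\ge\langle\widetilde Fy,z\rangle$ for all $y\in H$ and $z\in C$. The lemma is a quantitative relative of the local boundedness of monotone operators [22].

**Lemma 2.1.** *Let $F\in\mathcal F_1$, $0<r\le\rho$ and $L(r)<\infty$. Put $\alpha=r/(4\rho)$, $K=L(r)/\alpha$ and $Gx=\widetilde F(\alpha x)/\alpha$. Then $G$ is $L(r)$-Lipschitzian on $S(0,2\rho)$, and*

$$|\langle\widetilde Fx-Gx,z\rangle|\le\tfrac13\delta(x)+3K\|z\|^2\qquad(\|x\|\le2\rho,\ \|z\|\le r/6).\tag{2.2}$$

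*Proof.* The first assertion is clear. Let $\|z\|\le r/2$ and $w=\alpha x+z$, so that $\|w\|\le r$. Then

$$x-w=(1-\alpha)x-z=\frac{(1-\alpha)w-z}{\alpha}.$$

Use these two expressions on the two sides of $\langle\widetilde Fx,x-w\rangle\ge\langle\widetilde Fw,x-w\rangle$. Since $\delta\ge0$, we get

$$\langle\widetilde Fx,z\rangle\le\delta(x)+\alpha^{-1}\langle\widetilde Fw,z\rangle\le\delta(x)+\langle Gx,z\rangle+K\|z\|^2.$$

Replacing $z$ by $\pm3z$ gives (2.2). □

Let $e_1,\dots,e_D$ be the standard basis of $\mathbb R^D$. We call a Lipschitzian monotone map $b:\mathbb R^D\to\mathbb R^D$ a *chain of length $n$* if there are $\chi>0$ and indices $j_1<\dots<j_n<D$ such that, for each $t\le n$,

$$|\xi_j|<\chi\ \text{ for all }j\ge j_t\quad\Longrightarrow\quad b(\xi)\in\operatorname{span}\{e_1,\dots,e_{j_t}\}.\tag{2.3}$$

**Lemma 2.2.** *Let $H$ be infinite-dimensional and let $b$ be a chain of length $n$. Suppose that $I+b$ vanishes at a point $\xi^*$ with $\|\xi^*\|\le R$ and $|\xi_D^*|>\varepsilon$, and is $L(r)$-Lipschitzian on $S(\xi^*,r)$ for every $r$. Then $\mathcal N_1(R,\varepsilon)>n$. If $b=\nabla\psi$, then also $\mathcal N_2(R,\varepsilon)>n$.*

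*Proof.* We may assume that $\chi<|\xi_D^*|-\varepsilon$. Let $\xi^{[t]}$ be $\xi$ with its coordinates after $j_t$ set to zero. Suppose that $\xi$ satisfies the hypothesis of (2.3). For $z\in\operatorname{span}\{e_1,\dots,e_{j_t}\}$ and small $s>0$,

$$0\le\langle b(\xi+sz)-b(\xi^{[t]}),\xi-\xi^{[t]}+sz\rangle=s\langle b(\xi+sz)-b(\xi^{[t]}),z\rangle.$$

Dividing by $s$ and letting $s\to0$, we find $b(\xi)=b(\xi^{[t]})$. In the gradient case, (2.3) also gives $\psi(\xi)=\psi(\xi^{[t]})$.

Take $C=H$ and $x_0=0$. For each linear isometry $V:\mathbb R^D\to H$, the operator $F_V=I+VbV^*$ belongs to the class in question and has the solution $V\xi^*$.

Fix a method with $n$ evaluations and an orthonormal sequence $(h_i)$ in $H$. Put $j_0=0$ and $j_{n+1}=D$. We construct $V$ while simulating the method. Its $t$th point $x_t$ receives the answer

$$x_t+V\big(b((V^*x_t)^{[t]})\big)^{[t]},$$

together with $\frac12\|x_t\|^2+\psi((V^*x_t)^{[t]})$ in the gradient case. This answer involves only the vectors $Ve_j$ with $j\le j_t$. Let $x_{n+1}$ be the output.

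The random point $x_t$ is thus defined once the $Ve_j$ with $j\le j_{t-1}$ have been chosen. Since $\langle x_t,h_i\rangle\to0$, there is an index $i_t$, larger than all indices used so far, such that

$$\mathbb P\big(|\langle x_t,h_i\rangle|<\chi\ \text{ for all }i\ge i_t\big)\ge1-\frac1{4n+4}.$$

Choose the $Ve_j$ with $j_{t-1}<j\le j_t$ to be distinct vectors $h_i$ with $i\ge i_t$.

With probability at least $3/4$, all these events occur. The simulated answers are then the true answers for $F_V$, and $\|x_{n+1}-V\xi^*\|\ge|\xi_D^*|-\chi>\varepsilon$. □

**Lemma 2.3.** *Let $(\ell_\alpha)$ be finitely many affine functions on $\mathbb R^D$, let $\mu_\alpha>0$, and put*

$$h(y)=\max\Big\{\sum_\alpha\big(p_\alpha\ell_\alpha(y)-\tfrac12\mu_\alpha p_\alpha^2\big):\ p\ge0,\ \sum_\alpha p_\alpha\le1\Big\}.$$

*Then $h$ is convex and differentiable, with $\nabla h=\sum p_\alpha\nabla\ell_\alpha$ for the maximizing weights. At each $y$ there is $\lambda\ge0$ such that*

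$$p_\alpha=\frac{(\ell_\alpha-\lambda)_+}{\mu_\alpha},\qquad\lambda\ge\max_\alpha(\ell_\alpha-\mu_\alpha),\qquad\sum_\alpha p_\alpha=1\ \text{ if }\lambda>0.\tag{2.4}$$

*Suppose that, throughout a set $\Omega$, the weights vanish outside an index set $\mathcal I$ with $\sum_{\alpha\in\mathcal I}\langle\nabla\ell_\alpha,z\rangle^2/\mu_\alpha\le\Lambda\|z\|^2$ for all $z$. Then $\nabla h$ is $\Lambda$-Lipschitzian on $\Omega$.*

*Proof.* The maximizer is unique, which gives the formula for $\nabla h$. The Kuhn–Tucker conditions and $p_\alpha\le1$ give (2.4). Adding the optimality conditions at two points of $\Omega$ yields $\sum\mu_\alpha(\Delta p_\alpha)^2\le\langle\Delta\nabla h,\Delta y\rangle$. By the Cauchy–Schwarz inequality, $\|\Delta\nabla h\|^2\le\Lambda\sum\mu_\alpha(\Delta p_\alpha)^2$. The last assertion follows. □

## 3. Algorithms with Clipped Steps

We replace $x_0$ by $P_Cx_0$, which is no farther from $x^*$. To prove the upper bounds in Theorem 1.1, it suffices to pass from a point $x_0\in C$ with $\|x_0\|\le\rho$ to a point of $C\cap S(0,\rho/2)$ in $O(N_i(\rho))$ evaluations. We then repeat this for $\rho=R,R/2,\dots$.

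For general operators, fix $r\le\rho$ with $L(r)<\infty$, let $K=4L(r)\rho/r$, and take

$$\tau=r/18,\qquad\gamma=1/(500K).$$

The following algorithm is Popov's method, restarted whenever a step is clipped. Its state is either a single point $x$ or a pair $(x,y)$. It starts at $x_0$, and each iteration has two parts.

1. In a state $x$, put $y^+=x$. In a state $(x,y)$, put $y^+=\Pi(x,Fy)$; if this step is clipped, move to the state $y^+$ and end the iteration.
2. Put $x^+=\Pi(x,Fy^+)$. If this step is clipped, move to the state $x^+$. Otherwise move to the state $(x^+,y^+)$.

Each iteration needs at most one new evaluation.

**Theorem 3.1.** *Let $F\in\mathcal F_1$. After $\lceil c_1(\rho L(r)/r+\rho^2/r^2)\rceil$ iterations, the current point $x$ lies in $C\cap S(0,\rho/2)$.*

*Proof.* Define

$$\Phi(x)=\|x\|^2+\tfrac14\tau^2,\qquad\Phi(x,y)=\|x\|^2+\tfrac14\|x-y\|^2+\tfrac23\gamma\delta(y).$$

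We show inductively that $\Phi$ does not increase. In a state $(x,y)$ we have $\|x-y\|\le2\tau$. Hence all points involved lie in $S(0,2\rho)$, and Lemma 2.1 applies.

(1) *A single step.* Suppose that $\|w-x\|\le2\tau$, and that $x'=\Pi(x,Fw)$ uses the parameter $t$. Then $\|w-x'\|\le3\tau$ and $\|Gw\|\le2\rho L(r)=9K\tau$. By (2.2),

$$\langle Fw,x'\rangle\ge\delta(w)-\langle\widetilde Fw,w-x'\rangle\ge\tfrac23\delta(w)-54K\tau^2.$$

Thus (2.1) gives

$$\|x'\|^2\le\|x\|^2-\|x'-x\|^2-\tfrac43t\delta(w)+\tfrac14\tau^2.\tag{3.1}$$

It follows that an iteration with a clipped step decreases $\Phi$ by at least $\tau^2/2$. It also follows that an unclipped iteration from a single point does not increase $\Phi$.

(2) *An unclipped iteration from a pair.* Put $z=y^+-x^+$, so that $\|z\|\le2\tau$. Apply (2.1) to $x^+$ with test point $0$, and to $y^+$ with test point $x^+$. Adding, we obtain

$$\|x^+\|^2\le\|x\|^2-\|z\|^2-\|y^+-x\|^2-2\gamma\delta(y^+)+2\gamma\langle Fy^+-Fy,z\rangle.$$

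By (2.2) and the Lipschitz property of $G$,

$$\langle Fy^+-Fy,z\rangle\le\tfrac13\big(\delta(y^+)+\delta(y)\big)+7K\|z\|^2+\tfrac K2\big(\|y^+-x\|^2+\|x-y\|^2\big).$$

Therefore the new value $\Phi^+$ satisfies

$$\Phi^+\le\Phi-\tfrac12\|z\|^2-\tfrac23\gamma\delta(y^+).$$

On the other hand, $\Phi^+\le(2+\gamma)\delta(y^+)+3\|z\|^2$. Hence $(1+\gamma/4)\Phi^+\le\Phi$.

(3) *Counting.* Initially $\Phi\le\frac54\rho^2$. So there are at most $3\rho^2/\tau^2$ clipped iterations, and at most $3\rho^2/\tau^2+1$ unclipped iterations from a single point. After $\lceil8/\gamma\rceil$ iterations of the kind treated in (2), we have $\|x\|^2\le\Phi\le\rho^2/4$. □

For gradients, we use whichever of two classical methods is cheaper at the current scale.

**Theorem 3.2.** *Let $F=\nabla f\in\mathcal F_2$.*

(i) *Let $r\le\rho$ and $L(r)<\infty$. Take $\gamma=2$ and $\tau=\min\{r,\rho/(5\sqrt{L(r)})\}$. After $\lceil\rho^2/\tau^2\rceil$ steps of $x^+=\Pi(x,Fx)$, the iterate lies in $C\cap S(0,\rho/2)$.*

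(ii) *If $L(\rho)<\infty$, then $\lceil4\sqrt{L(\rho)}\rceil$ evaluations suffice to find a point of $C\cap S(0,\rho/2)$.*

*Proof.* (i) Put $\tilde f(x)=f(x)-f(0)-\langle F0,x\rangle$. If $\|x\|\ge\rho/4$, convexity and (1.2) give

$$\langle Fx,x^+\rangle\ge\langle\widetilde Fx,x^+\rangle\ge\tilde f(x)-\tilde f(x-x^+)\ge\frac{\rho^2}{32}-\frac{L(r)\tau^2}2\ge\frac{\rho^2}{100}.$$

By (2.1), $\|x^+\|^2\le\|x\|^2-\tau^2$, whether or not the step is clipped. If $\|x\|<\rho/4$, then $\|x^+\|<\rho/2$. This proves (i).

(ii) Put $z_0=x_0$, $a_k=(k+1)/(2L(\rho))$ and $A_k=\sum_{j<k}a_j$. Consider the accelerated scheme

$$y_k=\frac{A_kx_k+a_kz_k}{A_{k+1}},\qquad z_{k+1}=P_C(z_k-a_kFy_k),\qquad x_{k+1}=\frac{A_kx_k+a_kz_{k+1}}{A_{k+1}}.$$

For the analysis, first run it with $C'=C\cap S(0,\rho)$ in place of $C$. The descent lemma on $C'$ and convexity give

$$A_{k+1}f(x_{k+1})\le A_kf(x_k)+a_kf(0)+a_k\langle Fy_k,z_{k+1}\rangle+\frac{k+1}{2(k+2)}\|z_{k+1}-z_k\|^2.$$

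By (2.1), the quantity $E_k=A_k(f(x_k)-f(0))+\frac12\|z_k\|^2$ satisfies

$$E_{k+1}\le E_k-\frac{\|z_{k+1}-z_k\|^2}{2(k+2)}.$$

If $z_1=z_0$, then $z_0$ minimizes $f$ on $C'$, so $E_0=0$. In either case $E_k<\rho^2/2$ for all $k\ge1$. Each such $z_k$ is therefore interior to $S(0,\rho)$, and the runs with $C'$ and $C$ coincide. Finally, $A_k\|x_k\|^2\le\rho^2$, and $A_k\ge4$ when $k\ge4\sqrt{L(\rho)}$. □

Choosing $r$ so as to attain the relevant infimum within a factor of two proves both upper bounds in Theorem 1.1.

## 4. Lower Bounds for Gradients and for General Operators

Throughout this section $H$ is infinite-dimensional, $\varepsilon\le R/2$, and $J=\lceil\log_2(R/\varepsilon)\rceil$. We abbreviate $\mathcal N_i(R,\varepsilon)$ to $\mathcal N_i$. Every chain below has the form

$$b(\xi)=B(y)-\xi^*,\qquad y=\xi-\xi^*,\tag{4.1}$$

with $B$ monotone and $B(0)=0$. Thus $\xi+b(\xi)=y+B(y)$. The first lemma takes care of the scales at which $N_i$ is small.

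**Lemma 4.1.** *We have $\mathcal N_1\ge\mathcal N_2\ge J/8$.*

*Proof.* The first inequality is clear. Put $n=\lfloor\frac14\log_2(R/(2\varepsilon))\rfloor$, $D=n+1$, $\rho_k=\frac34R\,16^{1-k}$ and $\xi^*=-\sum_{k\le D}\rho_ke_k$. Then $\|\xi^*\|\le R$ and $\rho_D>\varepsilon$. Let $B=\nabla h$ be given by Lemma 2.3 with

$$\ell_k(y)=\frac{\rho_k}{16}y_k-\sum_{l>k}\rho_ly_l,\qquad\mu_k=\frac{\rho_k^2}{32}\qquad(k\le n).$$

Then $B(0)=0$. Young's convolution inequality gives

$$\sum_k\langle\nabla\ell_k,z\rangle^2/\mu_k\le\tfrac18\big(1+\tfrac{16}{15}\big)^2\|z\|^2\le\|z\|^2,$$

so $I+b$ is $2$-Lipschitzian.

If $\xi_l=0$ for $l\ge k$, then $\ell_k-\mu_k>\rho_k^2/40$, while $\ell_l\le\rho_k^2/4096$ for $l>k$. By (2.4), the weights then sum to one and vanish for $l>k$. This persists when these coordinates are smaller than a suitable $\chi$.

Since $\nabla\ell_l-\xi^*\in\operatorname{span}\{e_1,\dots,e_l\}$, the map $b$ is a chain of length $n$. Lemma 2.2 gives $\mathcal N_2\ge n+1\ge J/8$. □

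The two main constructions use the same affine functions. Fix $\sigma\in(0,1/4]$ and positive integers $n_1,\dots,n_m$. Rename the standard basis of $\mathbb R^D$, in order, as

$$v_{1,1},\dots,v_{1,n_1},u_1,\quad v_{2,1},\dots,v_{2,n_2},u_2,\quad\dots,\quad v_{m,1},\dots,v_{m,n_m},u_m.$$

The vectors with first index $k$, together with $u_k$, span the *$k$th block*. Put

$$\rho_k=\frac{\sigma^{k-1}R}{1+\sigma},\qquad\beta_k=\frac{\sigma\rho_k}{\sqrt{n_k}},\qquad r_k=\frac{\beta_k}7,\qquad\mu_k=\frac{\sigma\rho_k^2}{4n_k},$$

$$g_k=-\sum_{l\ge k}\Big(\rho_lu_l+\beta_l\sum_iv_{l,i}\Big),\qquad\xi^*=g_1.$$

Then $\|g_k\|\le(1+\sigma)\rho_k$. In particular $\|\xi^*\|\le R$, and $|\xi_D^*|=\rho_m$. Define

$$\ell_{k,i}(y)=\langle g_k,y\rangle+\frac{6\rho_k^2}{\beta_k}\langle v_{k,i},y\rangle-2\rho_k^2-2i\mu_k,$$

$$\hat\ell_{k,i}(y)=\ell_{k,i}(y)+\rho_k\big((1-\sigma/2)\rho_k-\langle u_k,y\rangle\big).$$

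Since $g_k-\xi^*$ lies in the first $k-1$ blocks, we have the following fact.

$(*)$ The vector $\nabla\ell_{k,i}-\xi^*$ involves no basis vector after $v_{k,i}$, and $\nabla\hat\ell_{k,i}-\xi^*$ involves none after $u_k$.

For $z$ with block components $z_l$, put $\omega_k(z)^2=\sum_{l\ge k}\sigma^{l-k}\|z_l\|^2$. Then $\omega_k(z)\le\|z\|$ and $\sum_k\omega_k(z)^2\le\frac43\|z\|^2$.

**Lemma 4.2.** (i) *The following estimates hold, and they also hold with $\hat\ell$ in place of $\ell$:*

$$\Big(\sum_i\langle\nabla\ell_{k,i},z\rangle^2\Big)^{1/2}\le\frac{\rho_k^2}{r_k}\,\omega_k(z),\qquad\ell_{k,i}(y)\le\rho_k^2\Big(\frac{\|y\|}{r_k}-1\Big).\tag{4.2}$$

(ii) *There is $\chi>0$ with the following property. If all coordinates of $\xi$ from $v_{k,i}$ onward are smaller than $\chi$ in absolute value, then at $y=\xi-\xi^*$:*

- (a) *$\max_{j\le i}\ell_{k,j}>2\rho_k^2$;*
- (b) *$\ell_{l,j}<\rho_k^2/4$ for $l>k$;*
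- (c) *$\ell_{k,j}<\ell_{k,i}-\mu_k$ for $j>i$;*
- (d) *$\langle u_l,y\rangle>(1-\sigma/4)\rho_l$ for $l\ge k$.*

*Proof.* (i) The Cauchy–Schwarz inequality gives $|\langle g_k,z\rangle|\le\frac65\rho_k\omega_k(z)$. For either family, the left side of the first estimate is therefore at most

$$\Big(\frac{6\rho_k^2}{\beta_k}+\frac{11}5\sqrt{n_k}\,\rho_k\Big)\omega_k(z)\le\frac{7\rho_k^2}{\beta_k}\,\omega_k(z).$$

The second estimate follows, since all the functions are at most $-\rho_k^2$ at zero.

(ii) The functions are affine, so it suffices to prove the inequalities with a fixed margin when the coordinates in question vanish. In that case $\langle v_{k,j},y\rangle=\beta_k$ for $j\ge i$, $\langle u_k,y\rangle=\rho_k$, and $y$ agrees with $-g_{k+1}$ on the later blocks. This gives (c) and (d). It also gives $\ell_{l,j}\le3\rho_l^2\le3\rho_k^2/16$ for $l>k$, which is (b).

Let $Y=\max_{j\le i}\langle v_{k,j},y\rangle\ge\beta_k$. Then

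$$\langle g_k,y\rangle\ge-\rho_k^2-n_k\beta_kY-2\sigma^2\rho_k^2.$$

Consequently

$$\max_{j\le i}\ell_{k,j}\ge\rho_k^2\Big((6-\sigma^2)\frac Y{\beta_k}-3-2\sigma^2-\frac\sigma2\Big)\ge\frac52\rho_k^2.\qquad\square$$

In the gradient construction, the functions $\ell_{k,i}$ are smoothed only slightly and supply the answers seen by the method at stage $k$. Their copies $\hat\ell_{k,i}$ are smoothed heavily and cover them near the solution.

**Theorem 4.3.** *For each $\theta\in(1/2,1)$ there is $a_\theta>0$, depending only on $\theta$, such that $\mathcal N_2\ge a_\theta\Sigma_2(\theta R,\varepsilon)$.*

*Proof.* Choose $\sigma\le1/4$ with $(1-\sigma)/(1+\sigma)\ge\theta$. Let $B=\nabla h$ be given by Lemma 2.3, using the functions $\ell_{k,i}$ with parameters $\mu_k$ and the functions $\hat\ell_{k,i}$ with parameters $\hat\mu_k=\sigma\rho_k^2/2$. We proceed in three steps.

(1) *The map $b$ is a chain of length $\sum n_k$.* Suppose that the hypothesis of Lemma 4.2(ii) holds. By (a) and (2.4), $\lambda>\rho_k^2$, so the weights sum to one.

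By (b) and (c), the functions $\ell_{l,j}$ with $l>k$ and $\ell_{k,j}$ with $j>i$ have weight zero. By (d), for $l\ge k$,

$$\hat\ell_{l,j}<\ell_{l,j}-\sigma\rho_l^2/4\le\ell_{l,j}-\mu_l\le\lambda,$$

so these functions also have weight zero. Now (4.1) and $(*)$ give (2.3), with $j_t$ running through the positions of the vectors $v_{k,i}$.

(2) *Lipschitz constants.* If $\|y\|<r_k$, all functions of the $k$th block are negative by (4.2), and so have weight zero. In particular $B(0)=0$. If $\|y\|<(1-\sigma)\rho_k$, then $\ell_{k,i}<\hat\ell_{k,i}-\hat\mu_k\le\lambda$, so the functions $\ell_{k,i}$ have weight zero. By (4.2),

$$\sum_i\frac{\langle\nabla\hat\ell_{k,i},z\rangle^2}{\hat\mu_k}\le\frac{98n_k}{\sigma^3}\,\omega_k(z)^2,\qquad\sum_i\frac{\langle\nabla\ell_{k,i},z\rangle^2}{\mu_k}\le\frac{196n_k^2}{\sigma^3}\,\omega_k(z)^2.$$

Let $M(r)$ be the largest of the numbers $n_k$ with $r_k\le r$ and $n_k^2$ with $(1-\sigma)\rho_k\le r$, or zero if there are none. By Lemma 2.3, $B$ is $400\sigma^{-3}M(r)$-Lipschitzian on $S(0,r)$.

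(3) *Choice of the $n_k$.* Put $c=\sigma^3/1600$, $\rho_k'=(1-\sigma)\rho_k$ and $n_k=\lfloor cN_2(\rho_k')\rfloor$. This sequence is nonincreasing. Let $m$ be the last index with $\rho_m>\varepsilon$ and $n_m\ge1$, if there is one.

If $r\ge\rho_k'$, then $L(r)\ge N_2(\rho_k')^2\ge n_k^2/c^2$. If $r_k\le r<\rho_k'$, then

$$(\rho_k'/r)^2\le49n_k/\sigma^2\le N_2(\rho_k')/2,$$

and the definition of $N_2$ gives $L(r)\ge N_2(\rho_k')/2\ge n_k/(2c)$. Hence $M(r)\le2cL(r)$. On $S(\xi^*,r)$ the map $I+b$ thus has Lipschitz constant at most $1+L(r)/2\le L(r)$.

Lemma 2.2 yields $\mathcal N_2\ge\sum_{\rho_k>\varepsilon}n_k$, which is trivial if there is no index $m$. The sum has at most $J$ terms, so Lemma 4.1 gives

$$c\sum_{\rho_k>\varepsilon}N_2(\rho_k')\le\mathcal N_2+J\le9\mathcal N_2.$$

Each radius $2^{-j}\theta R>\varepsilon$ lies in an interval $(\rho_{k+1}',\rho_k']$ with $\rho_k>\varepsilon$. Each such interval contains at most $1+\log_2(1/\sigma)$ of these radii. Since $N_2$ is nondecreasing, the theorem follows. □

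For general operators we make two changes. A skew matrix breaks the ties between the $\ell_{k,i}$, which allows them to be smoothed heavily. In addition, their total weight is made to decrease in proportion to the distance from the solution. A correction along $u_k$ preserves monotonicity.

**Theorem 4.4.** *There is an absolute constant $a>0$ such that $\mathcal N_1\ge a\Sigma_1(R,\varepsilon)$.*

*Proof.* Take $\sigma=1/4$, so that $r_k=\rho_k/(28\sqrt{n_k})$. For vectors of any length, write

$$Q=\Big\{q\ge0:\sum_iq_i\le1\Big\},\qquad\phi(\zeta)=\max_{q\in Q}\big(\langle q,\zeta\rangle-\tfrac12\|q\|^2\big),\qquad(Zp)_i=\sum_{j<i}p_j-\sum_{j>i}p_j.$$

Then $\phi\ge0$, $\nabla\phi=P_Q$, and $Z$ is skew. Let $\ell_k=(\ell_{k,i})_i$ and $s_k(y)=2(\langle u_k,y\rangle+r_k)/\rho_k$. The proof has five steps.

(1) *Definition of $B$.* Given $y$, consider the following system for the vectors $p_k\in\mathbb R^{n_k}$ and the number $\lambda$:

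$$\begin{gathered}\zeta_k=\rho_k^{-2}(\ell_k(y)-\lambda\mathbf 1)-Zp_k,\qquad q_k=P_Q\zeta_k,\\ \pi_k=P_{[0,1]}\big(s_k+\phi(\zeta_k)/\sqrt{n_k}\big),\qquad p_k=\pi_kq_k,\\ \lambda\ge0,\qquad\sum_{k,i}p_{k,i}\le1,\qquad\lambda\Big(1-\sum_{k,i}p_{k,i}\Big)=0.\end{gathered}\tag{4.3}$$

The first two lines imply $\langle q_k,Zp_k\rangle=0$, and hence

$$0\le\phi(\zeta_k)=\rho_k^{-2}\langle q_k,\ell_k-\lambda\mathbf 1\rangle-\tfrac12\|q_k\|^2.\tag{4.4}$$

In particular, $q_k=0$ if $\ell_{k,i}\le\lambda$ for all $i$.

To solve (4.3), choose $\bar\lambda>0$ larger than every $\ell_{k,i}(y)$. Apply Brouwer's theorem on $Q\times\dots\times Q\times[0,\bar\lambda]$ to the map

$$(p,\lambda)\mapsto\Big((\pi_kq_k)_k,\ P_{[0,\bar\lambda]}\Big(\lambda+\sum_{k,i}p_{k,i}-1\Big)\Big).$$

A fixed point with $\lambda=\bar\lambda$ would have $p=0$ by (4.4), which is impossible. So every fixed point solves (4.3). For a solution, put

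$$\nu_k=\sqrt{n_k}\,(\pi_k-s_k)_+,\qquad B(y)=\sum_{k,i}p_{k,i}\nabla\ell_{k,i}-2\sum_k\rho_k\nu_ku_k.$$

Step (3) will show that $B(y)$ does not depend on the solution chosen. Checking the three cases of the projection that defines $\pi_k$, we find

$$\phi(\zeta_k)-\nu_k\in N_{[0,1]}(\pi_k),\qquad\pi_k=\min\{1,\ s_k+\nu_k/\sqrt{n_k}\},\tag{4.5}$$

where $N_{[0,1]}$ denotes the normal cone.

(2) *Monotonicity.* Compare solutions at $y$ and $y'$, and let $d=y-y'$. Skewness of $Z$ and the last line of (4.3) give

$$\langle\Delta B,d\rangle\ge\sum_k\rho_k^2\big(\langle\Delta p_k,\Delta\zeta_k\rangle-\Delta\nu_k\Delta s_k\big).$$

Drop the index $k$ and put $\bar\pi=(\pi+\pi')/2$. Since $\phi$ is convex with $1$-Lipschitzian gradient,

$$\langle q,\Delta\zeta\rangle\ge\Delta\phi+\tfrac12\|\Delta q\|^2,\qquad\langle q',\Delta\zeta\rangle\le\Delta\phi-\tfrac12\|\Delta q\|^2.$$

Together with (4.5), this yields

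$$\langle\Delta p,\Delta\zeta\rangle\ge\Delta\pi\,\Delta\phi+\bar\pi\|\Delta q\|^2\ge\Delta\pi\,\Delta\nu+\bar\pi\|\Delta q\|^2.$$

The definition of $\nu$ gives $\Delta\nu(\Delta\pi-\Delta s)\ge(\Delta\nu)^2/\sqrt n$. Therefore

$$\langle\Delta B,d\rangle\ge\sum_k\rho_k^2E_k^2,\qquad\text{where }E_k^2=\bar\pi_k\|\Delta q_k\|^2+\frac{(\Delta\nu_k)^2}{\sqrt{n_k}}.\tag{4.6}$$

(3) *Lipschitz constants.* Let $y,y'\in S(0,r)$ and put

$$\Lambda(r)=\max_{k:\ r_k\le r}\,n_k\min\{1,r/\rho_k\},$$

with $\Lambda(r)=0$ if there is no such $k$.

If $r<r_k$, then $\ell_k<0$ and $s_k>0$. By (4.4), $p_k=0$ and $\nu_k=0$, so this block contributes nothing. In particular $B(0)=0$.

If $r\ge r_k$, then (4.2) and (4.4) give $\phi(\zeta_k)\le r/r_k$. Hence $\pi_k\le\min\{1,32r/\rho_k\}$, and the same holds for $\pi_k'$. Thus

$$n_k\bar\pi_k\le32\Lambda(r),\qquad\sqrt{n_k}\le28\Lambda(r).$$

By (4.5),

$$\|\Delta p_k\|\le\bar\pi_k\|\Delta q_k\|+|\Delta s_k|+|\Delta\nu_k|/\sqrt{n_k}.$$

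Also $|\Delta s_k|\le2\omega_k(d)/\rho_k$ and $|\Delta\nu_k|\le n_k^{1/4}E_k$. Using (4.2), we obtain for every $z$

$$\begin{aligned}\langle\Delta B,z\rangle&\le\sum_{k:\ r_k\le r}\rho_k\,\omega_k(z)\big(28\sqrt{n_k}\,\|\Delta p_k\|+2|\Delta\nu_k|\big)\\&\le c_2\sum_k\omega_k(z)\big(\sqrt{\Lambda(r)}\,\rho_kE_k+\Lambda(r)\,\omega_k(d)\big).\end{aligned}$$

The Cauchy–Schwarz inequality and (4.6) now give

$$\|\Delta B\|\le c_3\sqrt{\Lambda(r)\|\Delta B\|\,\|d\|}+c_3\Lambda(r)\|d\|.$$

Consequently $\|\Delta B\|\le c_4\Lambda(r)\|d\|$. So $B$ is single-valued, monotone and Lipschitzian, with constant $c_4\Lambda(r)$ on $S(0,r)$.

(4) *The map $b$ is a chain of length $\sum n_k$.* Suppose that the hypothesis of Lemma 4.2(ii) holds. By (d), $s_l>1$ for $l\ge k$, so $\pi_l=1$ and $\nu_l=0$. In particular $p_k=P_Q\zeta_k$. This means that $p_{k,j}=(\zeta_{k,j}-\lambda')_+$ for some $\lambda'\ge0$, which is zero if $\sum_jp_{k,j}<1$.

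If $\sum_jp_{k,j}=1$, all other blocks have weight zero. Otherwise $\zeta_{k,j}\le p_{k,j}$ for all $j$. Since $p_{k,j}+(Zp_k)_j\le1$, it follows from (a) that $\lambda>\rho_k^2$. Then (b) and (4.4) give $p_l=0$ for $l>k$. In both cases the weights sum to one and vanish after the $k$th block.

Suppose that $p_{k,j}>0$ for some $j>i$. By (c),

$$p_{k,j}-p_{k,i}\le\zeta_{k,j}-\zeta_{k,i}<(Zp_k)_i-(Zp_k)_j\le-p_{k,i}-p_{k,j},$$

which is a contradiction. The terms of $B$ that contain $\nu_l$ involve only the vectors $u_l$ with $l<k$. Hence $(*)$ gives (2.3).

(5) *Choice of the $n_k$.* Put $c=\min\{1/1568,\ 1/(4c_4)\}$ and $n_k=\lfloor cN_1(\rho_k)\rfloor$. Choose $m$ as in the proof of Theorem 4.3. For $r\ge r_k$, let $r'=\min\{r,\rho_k\}$. Then

$$(\rho_k/r')^2\le784n_k\le N_1(\rho_k)/2,$$

so the definition of $N_1$ gives

$$L(r)\ge L(r')\ge\frac{r'}{\rho_k}\cdot\frac{N_1(\rho_k)}2\ge\frac{r'}{\rho_k}\cdot\frac{n_k}{2c}.$$

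Hence $1+c_4\Lambda(r)\le1+L(r)/2\le L(r)$. As before, Lemmas 2.2 and 4.1 yield

$$c\sum_{\rho_k>\varepsilon}N_1(\rho_k)\le9\mathcal N_1.$$

Each radius $2^{-j}R>\varepsilon$ with $j\ge1$ lies in an interval $(\rho_{k+1},\rho_k]$, and each interval contains at most two such radii. Finally, $N_1(R)\le4N_1(\rho_1)$ and $\rho_1=4R/5>\varepsilon$. This proves the theorem, and with it Theorem 1.1. □

## 5. Examples of Growth

We keep $H$ infinite-dimensional, and write $\asymp$ for equality up to positive constant factors.

**Corollary 5.1.** *Let $R\ge2$ and $0<\varepsilon\le1$. If $L(r)=2(1+r)^p$ with $p>0$, then, with constants depending only on $p$,*

$$\mathcal N_1\asymp R^{\min\{p,\ 2p/(p+1)\}}+\log\frac1\varepsilon,\qquad\mathcal N_2\asymp R^{\min\{p/2,\ 2p/(p+2)\}}+\log\frac1\varepsilon.$$

*If $L(r)=2e^r$, then both quantities are of order $R^2/\log^2R+\log(1/\varepsilon)$.*

*Proof.* For $\rho\le2$, both $N_i(\rho)$ are of order one. For larger $\rho$, the infima are attained up to constant factors at the following radii.

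- For $N_1$ with polynomial growth, take $r=\rho$ if $p\le1$ and $r=\rho^{1/(p+1)}$ if $p>1$.
- For $N_2$ with polynomial growth, take $r=\rho^{2/(p+2)}$.
- For exponential growth, take $r=\frac12\log\rho$ in both cases.

Sum over the dyadic radii and apply Theorem 1.1 with $\theta=3/4$. □

The usual bounds in terms of the Lipschitz constant on a ball of radius $R$ give the powers $R^p$ and $R^{p/2}$. They are therefore optimal precisely when $p\le1$ and $p\le2$, respectively. For gradients with $p\ge2$, the steepest-descent method of Theorem 3.2(i) is optimal on its own.

**Corollary 5.2.** *Let $\kappa\ge2$, and let $L$ equal $\kappa$ on $(0,r]$ and $\infty$ elsewhere. If $R\ge2r$ and $\varepsilon\le r/2$, then, with absolute constants,*

$$\mathcal N_2(R,\varepsilon)\asymp\frac{R^2}{r^2}+\kappa\log\frac Rr+\sqrt\kappa\,\log\frac r\varepsilon.$$

*Moreover, $\mathcal N_2(R,R/2)\asymp\sqrt\kappa$ if $r\ge R$. If $r=\theta_0R$ with $0<\theta_0<1$, then $\mathcal N_2(R,R/2)\asymp\kappa$, with constants depending only on $\theta_0$.*

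*Proof.* Here $N_2(\rho)=\sqrt\kappa$ for $\rho\le r$, and $N_2(\rho)=\kappa+\rho^2/r^2$ for $\rho>r$. Apply (1.4) with $\theta=3/4$ for the first two assertions, and with $\theta>\max\{\theta_0,1/2\}$ for the last. □

Thus a Lipschitz bound for the gradient on the ball $S(x^*,R)$ suffices for acceleration, whereas a bound on any fixed smaller multiple of that ball does not.

## References

[1] G. Stampacchia, "Formes bilinéaires coercitives sur les ensembles convexes," *Comptes Rendus de l'Académie des Sciences*, vol. 258, pp. 4413–4416, 1964.

[2] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, 2001.

[3] S. He and H.-K. Xu, "Variational inequalities governed by boundedly Lipschitzian and strongly monotone operators," *Fixed Point Theory*, vol. 10, pp. 245–258, 2009.

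[4] S. He and X.-L. Liang, "Hybrid steepest-descent methods for solving variational inequalities governed by boundedly Lipschitzian and strongly monotone operators," *Fixed Point Theory and Applications*, Article ID 673932, 2010.

[5] S. He, L. Liu, and A. Gibali, "Self-adaptive iterative method for solving boundedly Lipschitz continuous and strongly monotone variational inequalities," *Journal of Inequalities and Applications*, article 350, 2018.

[6] Y. Malitsky, "Golden ratio algorithms for variational inequalities," *Mathematical Programming*, vol. 184, pp. 383–410, 2020.

[7] Z. Lu and S. Mei, "Primal-dual extrapolation methods for monotone inclusions under local Lipschitz continuity," arXiv:2206.00973.

[8] Z. Lu and S. Mei, "Accelerated first-order methods for convex optimization with locally Lipschitz continuous gradient," arXiv:2206.01209.

[9] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

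[10] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[11] J. Zhang, M. Hong, and S. Zhang, "On lower iteration complexity bounds for the convex concave saddle point problems," *Mathematical Programming*, vol. 194, pp. 901–935, 2022.

[12] E. Greenberg and N. Loizou, "Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities," arXiv:2610.16886.

[13] M. Rudomanov, I. Fomin, A. V. Gasnikov, and F. S. Stonyakin, "Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators," arXiv:2611.20296.

[14] B. Grimmer, "Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity," *SIAM Journal on Optimization*, vol. 29, pp. 1350–1365, 2019.

[15] J. Diakonikolas and C. Guzmán, "Optimization on a finer scale: bounded local subgradient variation perspective," arXiv:2403.16317.

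[16] B. Goujaud, A. Taylor, and A. Dieuleveut, "Optimal first-order methods for convex functions with a quadratic upper bound," arXiv:2205.15033.

[17] C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas, "Gradient descent is optimal under lower restricted secant inequality and upper error bound," *Advances in Neural Information Processing Systems*, vol. 35, 2022.

[18] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *Journal of Complexity*, vol. 31, pp. 1–14, 2015.

[19] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

[20] L. D. Popov, "A modification of the Arrow–Hurwicz method for search of saddle points," *Mathematical Notes*, vol. 28, pp. 845–848, 1980.

[21] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM Journal on Optimization*, vol. 16, pp. 697–725, 2006.

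[22] R. T. Rockafellar, "Local boundedness of nonlinear, monotone operators," *Michigan Mathematical Journal*, vol. 16, pp. 397–407, 1969.
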